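\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{The sharp dimension of the exceptional target levels in varying terminal time control with increasing cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: In Yang's varying terminal time model, a controlled diffusion is stopped when the mean of a function of the state first reaches a given level. His maximum principle excludes optimal controls that arrive with zero speed. We determine how large the set of levels at which this happens can be, for a compact control domain, $C^2$ dynamics with standard growth, and a cost that increases in time at a uniformly positive rate. The Hausdorff dimension of this set is at most $1/2$. For a linear equation with additive noise of Kalman index $r$, perturbed by a bounded controlled drift in the directions of the noise, the bound falls to $1/3$ for $r=1$ and to $(2r-1)/(4r)$ for $r\geq2$. Outside one set of at most this dimension, which does not depend on the cost, every optimal control satisfies a normal multiplier rule. Each exponent is attained by an example with real analytic coefficients and a compact convex control domain, in which the normal rule itself fails.

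\textbf{Keywords}: varying terminal time; stochastic maximum principle; Sard theorem; Kalman rank condition

\textbf{MSC2020}: 93E20; 49K45; 28A78

\section{Introduction}

Consider a state process governed by the controlled equation
\begin{equation}\label{sde}
X^u(t)=x_0+\int_0^t b(X^u(s),u(s))\dd s+\int_0^t\sigma(X^u(s),u(s))\dd W(s).
\end{equation}
If the system is stopped at a deterministic time $t$, the cost is
\begin{equation}\label{cost}
c^u(t)=\E\bigg[\int_0^t f(X^u(s),u(s))\dd s+\Psi(X^u(t))\bigg].
\end{equation}
The classical problem is to minimize $c^u(T)$ for a given $T$; see Peng \cite{P90} for its general maximum principle. Yang \cite{Y19} proposed to stop as soon as $\mu^u(t)=\E[\Phi(X^u(t))]$ reaches a target level $\alpha>\Phi(x_0)$. The functional to be minimized is then
\begin{equation}\label{problem}
J(u)=c^u(\tau^u),\qquad \tau^u=\inf\{t\in[0,T]:\mu^u(t)\geq\alpha\}\wedge T .
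\end{equation}

Let $h^u$ be the time derivative of $\mu^u$, and let $\bar u$ be optimal. The maximum principle in \cite[Theorem 3.10]{Y19} assumes that $h^{\bar u}$ is continuous and nonzero at $\tau^{\bar u}$, and its multiplier has $h^{\bar u}(\tau^{\bar u})$ in the denominator. Shi and Yang \cite{SY24} treated non-convex control domains under the same condition, and Wang and Yang \cite{WY23} studied recursive costs. More recently, Yang \cite{Y25} replaced continuity by a Lebesgue point condition, while still requiring a nonzero arrival speed. In \cite[Example 3.8]{Y19} the speed vanishes at one level, and the terminal time is not differentiable there.

The condition on the speed involves the unknown optimal control. This leads us to ask for how many levels $\alpha$ it can fail. Normality for almost every level of an inequality constraint is a familiar phenomenon; see Clarke \cite{C76}. Finer information comes from Sard theorems. Yomdin \cite{Yo83} bounded the covering numbers of sets of critical values by polynomial approximation, and Bates and Norton \cite{BN96} described such sets on the line through their gaps. The exponent $1/2$ is known for differences of convex functions of one variable, see Pavlica \cite{Pa08}, and for planar distance functions, see Rataj and Zaj\'{\i}\v{c}ek \cite{RZ19}.

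We answer the question when the control domain is compact, the data satisfy standard regularity conditions, and $c^u$ increases at a uniformly positive rate. This includes the minimum-time problem. The largest possible Hausdorff dimension of the set of levels with zero arrival speed is $1/2$. Noise lowers it. For systems
\[
\dd X=\big[AX+Bb_0(X,u)\big]\dd t+B\,\dd W,\qquad \mathrm{rank}\,[B,AB,\dots,A^{r-1}B]=\dim X,
\]
with $b_0$ bounded, the largest possible dimension for $r=1,2,3,4,\dots$ is exactly
\[
\frac13,\quad\frac38,\quad\frac5{12},\quad\frac7{16},\quad\dots,\qquad\text{that is,}\quad \max\Big\{\frac13,\frac{2r-1}{4r}\Big\}.
\]
Theorem \ref{upper} gives the upper bounds, and a normal multiplier at all remaining levels. Theorem \ref{lower} and Corollary \ref{cor} give matching examples in which no normal multiplier exists. These examples therefore limit every normal maximum principle for the model, however it is proved.

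The exceptional levels turn out to be critical values of $M(t)=\sup_u\mu^u(t)$. After this reduction, the upper bound $1/2$ follows from known ideas, since $M$ is locally semiconvex. The smaller exponents need more. The Hamiltonian is only convex and Lipschitz in the gradient, so the Bellman equation cannot be differentiated twice. We use its convexity to bound second time differences in $L^1$, uniformly in space up to a polynomial weight. The noise then supplies $\min\{1,2/(2r-1)\}$ further derivatives. In the examples, we invert this smoothing exactly and encode the result in the shape of the control domain.

Section 2 contains the assumptions and definitions. In Section 3, we prove the preliminary lemmas and then the two theorems. Section 4 records what remains open, and Appendix \ref{app} proves a Gaussian kernel estimate.

\section{The optimal control problem}

We work with a $d$-dimensional Brownian motion $W$ and its augmented natural filtration $\{\mathcal F(t)\}_{t\geq0}$. The state takes values in $\R^m$, and $x_0$ is deterministic. The control domain $U$ is a nonempty compact subset of a Euclidean space, and $\mathcal U$ is the set of progressively measurable $U$-valued processes on $[0,\infty)$. A control is optimal for the level $\alpha>\Phi(x_0)$ if it minimizes (\ref{problem}) over $\mathcal U$. For $u\in U$, write
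\[
\mathcal L^u\phi(x)=b(x,u)^\top\phi_x(x)+\tfrac12\mathrm{tr}\big[\sigma\sigma^\top(x,u)\phi_{xx}(x)\big].
\]

\begin{assumption}\label{a1}
The functions $b,\sigma,f$ are continuous. The functions $b,\sigma$ are $C^2$ in $x$, with bounded first and second derivatives in $x$. The functions $\Phi,\Psi$ are $C^2$, and $f,\Phi_{xx},\Psi_{xx}$ grow at most polynomially in $x$, uniformly in $u$.
\end{assumption}

\begin{assumption}\label{a2}
For some $\kappa>0$, we have $f(x,u)+\mathcal L^u\Psi(x)\geq\kappa$ on $\R^m\times U$.
\end{assumption}

The last assumption depends on an index $r\in\{1,2,\dots,\infty\}$.

\begin{assumption}\label{a3}
If $r=\infty$, nothing is required. If $r<\infty$, then $b(x,u)=Ax+Bb_0(x,u)$ and $\sigma(x,u)=B$, where $A,B$ are constant matrices, $b_0$ is bounded and continuous, and $\mathrm{rank}\,[B,AB,\dots,A^{r-1}B]=m$.
\end{assumption}

Thus $r=1$ means nondegenerate additive noise, while $r=\infty$ allows a controlled and degenerate $\sigma$. We set
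\begin{equation}\label{exponents}
\beta_1=1,\qquad \beta_r=\frac2{2r-1}\quad(2\leq r<\infty),\qquad\beta_\infty=0,\qquad \gamma_r=\frac1{2+\beta_r},
\end{equation}
and often omit the subscript. For finite $r$, let $\nu=1/\beta=\max\{1,r-\frac12\}$.

Put $T^*=T+2$. Under Assumption \ref{a1}, all moments of $\sup_{t\leq T^*}|X^u(t)|$ are bounded uniformly in $u$. By It\^o's formula, $\mu^u$ has the derivative $h^u(t)=\E[\mathcal L^{u(t)}\Phi(X^u(t))]$ for almost every $t$, and $\mu^u,c^u$ have a Lipschitz constant $L$ on $[0,T^*]$ that does not depend on $u$. Assumption \ref{a2} gives $c^u(t)-c^u(s)\geq\kappa(t-s)$ for $s\leq t$.

\begin{definition}
Let $\bar u$ be optimal for the level $\alpha$, and let $\tau=\tau^{\bar u}$. We call $\bar u$ \emph{tangential} if
\[
\mu^{\bar u}(\tau)=\alpha\quad\text{and}\quad\liminf_{s\downarrow0}\frac{\alpha-\mu^{\bar u}(\tau-s)}{s}=0 .
\]
We call $\bar u$ \emph{normal}, with multiplier $\lambda\in\R$, if it minimizes $c^u(\tau)-\lambda\mu^u(\tau)$ over $u\in\mathcal U$, with $\tau$ held fixed.
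\end{definition}

\begin{remark}
If the level is reached and $h^{\bar u}$ is continuous at $\tau$, tangential means $h^{\bar u}(\tau)=0$. A normal control solves an unconstrained problem on $[0,\tau]$ with terminal cost $\Psi-\lambda\Phi$. The classical maximum principles therefore apply to it, under their usual smoothness hypotheses. The number $\lambda$ takes the place of the quotient by $h^{\bar u}(\tau)$ in \cite{Y19}.
\end{remark}

Below, $N(E,\varepsilon)$ is the least number of closed intervals of length $\varepsilon$ needed to cover $E\subset\R$. We write $\jb{x}=1+|x|$, and $C$ denotes a constant that may change from line to line.

\section{Preliminary results and the sharp dimension}

The central object is the largest mean that can be reached at time $t$,
\[
M(t)=\sup_{u\in\mathcal U}\mu^u(t).
\]
Lemmas \ref{mix}--\ref{reduce} reduce the problem to the critical values of $M$. Lemmas \ref{kernel}--\ref{split} measure the regularity that $M$ gains from the noise. Lemmas \ref{stair} and \ref{invert} construct a function $M$ with prescribed critical values. These results are combined in Subsection \ref{main}. Assumption \ref{a1} is in force in Subsections \ref{pre} and \ref{reg}.

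\subsection{Preliminary lemmas}\label{pre}

We begin with a standard randomization argument.

\begin{lemma}\label{mix}
For $u,v\in\mathcal U$ and $\theta\in(0,1)$, there are $u_n\in\mathcal U$ such that, for every $t\leq T^*$,
\[
(\mu^{u_n}(t),c^{u_n}(t))\longrightarrow(1-\theta)(\mu^u(t),c^u(t))+\theta(\mu^v(t),c^v(t)).
\]
\end{lemma}
\pf Choose $A_n\in\mathcal F(1/n)$ with probability $\theta$. Let $v_n$ equal $u$ on $[0,1/n]$ and $v$ afterwards. Then $u_n=1_{A_n}v_n+1_{A_n^c}u$ belongs to $\mathcal U$, and $X^{u_n}=1_{A_n}X^{v_n}+1_{A_n^c}X^u$. Also $\sup_{t\leq T^*}|X^{v_n}(t)-X^v(t)|\to0$ in every $L^p$, $p<\infty$. Finally, for each integrable $Z$,
\[
\E[1_{A_n}Z]=\E\big[1_{A_n}\E[Z\,|\,\mathcal F(1/n)]\big]\to\theta\,\E[Z],
\]
by reverse martingale convergence and Blumenthal's law. Apply this to the random variables whose means are $\mu^u(t),\mu^v(t),c^u(t)$ and $c^v(t)$. \epf

\begin{lemma}\label{continue}
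Let $u\in\mathcal U$, $0<\tau\leq T$ and $\Gamma=\E[\max_{v\in U}\mathcal L^v\Phi(X^u(\tau))]$. Then
\[
\limsup_{s\downarrow0}s^{-1}\big[\mu^u(\tau)-\mu^u(\tau-s)\big]\leq\Gamma .
\]
Moreover, $u$ can be changed after $\tau$ so that $\mu^u$ has right derivative $\Gamma$ at $\tau$.
\end{lemma}
\pf The function $t\mapsto\E[\max_v\mathcal L^v\Phi(X^u(t))]$ is continuous and dominates $h^u$. This gives the inequality. After time $\tau$, hold the control at an $\mathcal F(\tau)$-measurable maximizer of $v\mapsto\mathcal L^v\Phi(X^u(\tau))$. Then $h^u(t)\to\Gamma$ as $t\downarrow\tau$, by dominated convergence. \epf

The next lemma rests on a change of time, a method used for this purpose by Buckdahn, Cannarsa and Quincampoix \cite{BCQ10}.

\begin{lemma}\label{semi}
For each $t_0\in(0,T^*)$ there is $C$ such that $M(t)+Ct^2$ is convex on $[t_0,T^*]$.
\end{lemma}
\pf By Brownian scaling, $M(t)=\sup_{u\in\mathcal U}\E[\Phi(Y^t(1))]$, where
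\[
\dd Y^t(s)=t\,b(Y^t(s),u(s))\dd s+\sqrt t\,\sigma(Y^t(s),u(s))\dd W(s),\qquad Y^t(0)=x_0 .
\]
Let $t\pm\rho\in[t_0,T^*]$. The Burkholder--Davis--Gundy and Gronwall inequalities give $Y^{t\pm\rho}-Y^t=O(\rho)$ in every $L^p$, $p<\infty$, uniformly in $s\leq1$ and $u$. By Taylor's formula, $Y^{t+\rho}+Y^{t-\rho}-2Y^t$ solves a linear equation with bounded coefficients and forcing terms that are $O(\rho^2)$ in every $L^p$. Hence it is $O(\rho^2)$ too. Expanding $\Phi$, we see that the second differences of $t\mapsto\E[\Phi(Y^t(1))]$ are $O(\rho^2)$, uniformly in $u$. All these functions thus become convex after adding the same $Ct^2$, and so does their supremum. \epf

In particular, $M$ has one-sided derivatives $M'_\pm$ on $(0,T^*)$. Define
\begin{equation}\label{crit}
\mathcal C=\big\{M(t):0<t\leq T,\ M'_-(t)\leq0\leq M'_+(t)\big\}\cap(\Phi(x_0),\infty).
\end{equation}
This set does not depend on $f$ or $\Psi$.

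\begin{lemma}\label{reduce}
Let Assumption \ref{a2} hold, and let $\bar u$ be optimal for the level $\alpha$.

\noindent(i). If $\bar u$ is tangential, then $\alpha\in\mathcal C$.

\noindent(ii). If $\bar u$ is not tangential, then it is normal. One can take $\lambda>0$ if $\tau^{\bar u}<T$, and $\lambda=0$ if $\tau^{\bar u}=T$.
\end{lemma}
\pf Write $\tau=\tau^{\bar u}$. Let $\Gamma$ be the number given by Lemma \ref{continue} for $\bar u$, and change $\bar u$ after $\tau$ as in that lemma. If $t\leq T$ and $\mu^u(t)\geq\alpha$, then $J(u)\leq c^u(t)$, because $c^u$ increases. By Lemma \ref{mix}, for $v\in\mathcal U$, $\theta\in(0,1)$ and $t\leq T$,
\begin{equation}\label{compare}
(1-\theta)\mu^{\bar u}(t)+\theta\mu^v(t)>\alpha\quad\Longrightarrow\quad(1-\theta)c^{\bar u}(t)+\theta c^v(t)\geq J(\bar u).
\end{equation}

For (i), choose $s_n\downarrow0$ with $0<e_n:=\alpha-\mu^{\bar u}(\tau-s_n)=o(s_n)$. Suppose that $\mu^v(\tau)=\alpha+2a$ for some $v$ and $a>0$. Take $t=\tau-s_n$ and $\theta=e_n/a$. For large $n$, the mixed mean in (\ref{compare}) is at least $\alpha-(1-\theta)e_n+\theta a>\alpha$. The mixed cost is at most $J(\bar u)-\kappa s_n+Ce_n<J(\bar u)$, which is a contradiction. Thus $M(\tau)=\alpha=\mu^{\bar u}(\tau)$. Since $M\geq\mu^{\bar u}$, we obtain $M'_-(\tau)\leq\lim e_n/s_n=0$ and $M'_+(\tau)\geq\Gamma\geq0$.

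For (ii), suppose first that $\tau=T$. Then $c^{\bar u}(T)\leq J(u)\leq c^u(T)$ for all $u$, so $\lambda=0$ works. Now let $\tau<T$. Then $\mu^{\bar u}(\tau)=\alpha$, and $\Gamma>0$ by Lemma \ref{continue}. For $v\in\mathcal U$, put
\[
x=\mu^v(\tau)-\alpha,\qquad y=c^v(\tau)-J(\bar u).
\]
Fix a real number $a>-x/\Gamma$, take $t=\tau+a\theta$, and let $\theta\downarrow0$. For either sign of $a$, Lemma \ref{continue} shows that the mixed mean is at least $\alpha+\theta(x+a\Gamma)+o(\theta)>\alpha$. The mixed cost is at most $J(\bar u)+\theta(y+\max\{\kappa a,La\})$. Using (\ref{compare}) and letting $a\downarrow-x/\Gamma$, we get
\[
y\geq\min\{\kappa x,Lx\}/\Gamma .
\]
The closure of the set of these pairs $(x,y)$ contains the origin and is convex by Lemma \ref{mix}. It misses the open convex cone $\{y<\min\{\kappa x,Lx\}/\Gamma\}$. A separating line has the form $y=\lambda x$ with $\kappa/\Gamma\leq\lambda\leq L/\Gamma$. Therefore $y-\lambda x\geq0$ for all $v$, as required. \epf

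\subsection{Time regularity under the rank condition}\label{reg}

In this subsection, Assumption \ref{a3} holds with $r<\infty$. Let $p_s(x,y)$ be the transition density of $\dd X=AX\dd t+B\dd W$, and let $k_s(x,y)=B^\top\nabla_xp_s(x,y)$. Denote the integral operators with these kernels by $P_s$ and $D_s$. The following estimate is proved in Appendix \ref{app}.

\begin{lemma}\label{kernel}
For integers $j,n\geq0$ there is $C$ such that, for $0<s\leq2T^*$ and $x\in\R^m$,
\[
\int\Big(|\partial_s^jp_s(x,y)|+s^{1/2}|\partial_s^jk_s(x,y)|\Big)\jb{y}^n\dd y\leq Cs^{-j\nu}\jb{x}^{n+j}.
\]
\end{lemma}

Fix an integer $n_0$ with $|\Phi|+|\Phi_x|\leq C\jb{x}^{n_0}$. We need the mild form of the Bellman equation. Such formulas are well known, see Masiero \cite{M05}; we include a proof for our formulation.

\begin{lemma}\label{mild}
There is a continuous $q:(0,T^*]\times\R^m\to\R^d$, with $|q|\leq C\jb{x}^{n_0}$, such that $S(t,x)=\max_{u\in U}b_0(x,u)^\top q(t,x)$ satisfies
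\begin{align}
q(t,x)&=D_t\Phi(x)+\int_0^tD_s[S(t-s,\cdot)](x)\dd s,\label{qeq}\\
M(t)&=P_t\Phi(x_0)+\int_0^tP_s[S(t-s,\cdot)](x_0)\dd s.\label{Meq}
\end{align}
\end{lemma}
\pf The term $D_t\Phi=B^\top e^{tA^\top}P_t\Phi_x$ is bounded by $C\jb{x}^{n_0}$, and $S$ is a $\|b_0\|_\infty$-Lipschitz function of $q$. By Lemma \ref{kernel} with $j=0$, the right side of (\ref{qeq}) is a contraction on continuous functions for the norm $\sup e^{-at}\jb{x}^{-n_0}|q(t,x)|$, if $a$ is large. This defines $q$.

Let $\phi$ be continuous with polynomial growth, and let $X=X^u$. Apply It\^o's formula to $P_{t'-s}\phi(X(s))$ and let $s\uparrow t'$. Since $(t'-s)^{-1/2}$ is integrable, we get
\[
\E[\phi(X(t'))]=P_{t'}\phi(x_0)+\int_0^{t'}\E\big[b_0(X(s),u(s))^\top D_{t'-s}\phi(X(s))\big]\dd s .
\]
Take $\phi=S(t-t',\cdot)$ and integrate over $t'\in(0,t)$. Add the same identity for $\phi=\Phi$ and $t'=t$. If $V(t)$ denotes the right side of (\ref{Meq}), Fubini's theorem and (\ref{qeq}) give
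\[
\mu^u(t)=V(t)-\int_0^t\E[g(s,X(s),u(s))]\dd s,
\]
where $g(s,x,u)=S(t-s,x)-b_0(x,u)^\top q(t-s,x)\geq0$. Hence $M(t)\leq V(t)$.

Conversely, put $s_i=it/n$. On $[s_i,s_{i+1})$, hold the control at a measurably chosen zero of $g(s_i,X(s_i),\cdot)$. The function $g$ is continuous on $[0,t)\times\R^m\times U$ and has polynomial growth. The moments of $X$ are uniformly bounded, and $\E|X(s)-X(s_i)|^2\leq C/n$ on $[s_i,s_{i+1})$. Thus the last integral tends to zero as $n\to\infty$. \epf

Extend $q$ and $S$ by zero to $t\leq0$. The relation between them remains valid. For $0<\rho\leq1$, write $\Delta_\rho\phi(t)=\phi(t+\rho)+\phi(t-\rho)-2\phi(t)$, and set
\[
w(t)=(t^+)^{2\nu}\big((T+1-t)^+\big)^2,\qquad [\phi]_\rho=\sup_x\ \jb{x}^{-n_0-2}\int_0^{T+1}w(t)|\Delta_\rho\phi(t,x)|\dd t .
\]
The following is the main estimate.

\begin{lemma}\label{key}
We have $[S]_\rho\leq C\rho^2$, with $C$ independent of $\rho$.
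\end{lemma}
\pf The quantity $[S]_\rho$ is finite because $|S|\leq C\jb{x}^{n_0}$. Using a maximizer for $S(t,x)$ as a competitor for $S(t\pm\rho,x)$, we find $\Delta_\rho S\geq-\|b_0\|_\infty|\Delta_\rho q|$. Consequently,
\[
|\Delta_\rho S|\leq\Delta_\rho S+2\|b_0\|_\infty|\Delta_\rho q| .
\]
We have $\int w\,\Delta_\rho S\,\dd t=\int S\,\Delta_\rho w\,\dd t$, and $w'$ is Lipschitz. Therefore
\begin{equation}\label{step1}
[S]_\rho\leq C\rho^2+2\|b_0\|_\infty[q]_\rho .
\end{equation}

We now bound $[q]_\rho$ in terms of $[S]_\rho$. Fix a smooth nonincreasing $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\zeta(s)=\chi(s)-\chi(2s)$, which is supported in $[1/2,2]$. Let $a$ run over the numbers $2^{-j}T^*$, $j\geq0$. By (\ref{qeq}), for $t\leq T^*$ we have $q=q_*+\sum_aq_a$, where
\[
q_*(t,x)=1_{\{t>0\}}D_t\Phi(x),\qquad q_a(t,x)=\iint\zeta(s/a)k_s(x,y)S(t-s,y)\dd y\,\dd s .
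\]
For $t\geq2\rho$, Lemma \ref{kernel} gives $|\Delta_\rho q_*|\leq C\rho^2t^{-1/2-2\nu}\jb{x}^{n_0+2}$. For $t<2\rho$, we have $w(t)\leq C\rho^2$ and $|\Delta_\rho q_*|\leq C\jb{x}^{n_0}$. Hence $[q_*]_\rho\leq C\rho^2$.

There are two ways to estimate $q_a$. Placing the difference on the kernel, and using Lemma \ref{kernel} and $\nu\geq1$, gives
\begin{equation}\label{onkernel}
|\Delta_\rho q_a(t,x)|\leq C\rho^2\iint\big|\partial_s^2[\zeta(s/a)k_s(x,y)]\big|\jb{y}^{n_0}\dd y\,\dd s\leq C\rho^2a^{1/2-2\nu}\jb{x}^{n_0+2}
\end{equation}
for $t\leq T+1$. If $t\geq4a$ and $0\leq s\leq2a$, then $w(t)\leq2^{2\nu}w(t-s)$. Placing the difference on $S$ thus gives
\[
\int_{t\geq4a}w(t)|\Delta_\rho q_a(t,x)|\dd t\leq C[S]_\rho\iint\zeta(s/a)|k_s(x,y)|\jb{y}^{n_0+2}\dd y\,\dd s\leq Ca^{1/2}[S]_\rho\jb{x}^{n_0+2}.
\]
For $t<4a$ we use (\ref{onkernel}) and $\int_0^{4a}w\leq Ca^{2\nu+1}$. Altogether,
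\[
[q_a]_\rho\leq Ca^{3/2}\rho^2+Ca^{1/2}[S]_\rho .
\]
Sum this over $a\leq a_0$, and use (\ref{onkernel}) for the finitely many $a>a_0$. The result is $[q]_\rho\leq C(a_0)\rho^2+Ca_0^{1/2}[S]_\rho$, with the last $C$ independent of $a_0$. For small $a_0$, the last term is absorbed by the left side of (\ref{step1}). \epf

\begin{lemma}\label{split}
Let $0<t_0\leq T$ and $I=(t_0,T+\frac12)$. For each $a\in(0,t_0/4]$, one can write $M=M_1+M_2$ on $I$, where $M_1''$ is a finite measure, $M_2$ is smooth, and
\[
|M_1''|(I)\leq Ca,\qquad\int_I|M_2^{(4)}(t)|\dd t\leq Ca^{1-2\nu}.
\]
The constant does not depend on $a$.
\end{lemma}
\pf Split the integral in (\ref{Meq}) with the three cutoffs
\[
\chi(s/a),\qquad\chi_a(s)=\chi(4s/t_0)-\chi(s/a),\qquad1-\chi(4s/t_0).
\]
Call the first two parts $M_1$ and $M_3$, and let $M_2=M-M_1$. In these two parts $s\leq t_0/2$, so $w(t-s)$ has a positive lower bound for $t\in I$. Lemmas \ref{kernel} and \ref{key} give $\int_I|\Delta_\rho M_1|\leq Ca\rho^2$.

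The function $M_3$ is smooth, and $M_3''$ is obtained by differentiating its kernel twice in $s$. The same two lemmas give
\[
\int_I|\Delta_\rho M_3''|\dd t\leq C\rho^2\iint\big|\partial_s^2[\chi_a(s)p_s(x_0,y)]\big|\jb{y}^{n_0+2}\dd y\,\dd s\leq C\rho^2\int_a^{t_0/2}s^{-2\nu}\dd s .
\]
Divide both estimates by $\rho^2$ and let $\rho\to0$ in the sense of distributions. This yields the stated bounds for $M_1$ and $M_3$. In the remaining part and in $P_t\Phi(x_0)$, the time argument of the kernel is at least $t_0/4$. All derivatives can be put on the kernel, so these terms are smooth with fourth derivatives bounded independently of $a$. \epf

\subsection{Prescribing the critical values}\label{pres}

Fix $r\in\{1,2,\dots,\infty\}$ and a nonempty compact set $E\subset\R$ with
\begin{equation}\label{size}
\sum_{n\geq0}\big(2^{-n\gamma_r}N(E,2^{-n})\big)^{1/2}<\infty .
\end{equation}
Here and below, periodic means $2\pi$-periodic. When $0<\beta<1$, define for periodic $C^1$ functions
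\[
\Lambda G(t)=\int_\R\frac{G(t)-G(t+z)}{|z|^{1+\beta}}\dd z .
\]
This operator multiplies $e^{int}$ by $c_\beta|n|^\beta$, where $c_\beta>0$. Splitting the integral at $|z|=\ell$ gives
\begin{equation}\label{frac}
\|\Lambda G\|_\infty\leq C\big(\ell^{-\beta}\|G\|_\infty+\ell^{1-\beta}\|G'\|_\infty\big),\qquad\ell>0 .
\end{equation}
We first use the classical device of one bump for each gap of $E$; compare \cite{BN96}.

\begin{lemma}\label{stair}
Let $e_0=\min E-1$. There is a nondecreasing $F\in C^2(\R)$ with the following properties.

\noindent(i). $F'$ is periodic, $F(0)=e_0$, and $F$ is strictly increasing on $[0,1]$ and constant on $[1,2\pi]$.

\noindent(ii). For each $\alpha\in E$ there is $\theta_\alpha\in(0,1]$ with $F(\theta_\alpha)=\alpha$ and $F'(\theta_\alpha)=0$.

\noindent(iii). If $r=1$, then $F\in C^3$. If $2\leq r<\infty$ and $F(t)=a_1t+c_1+G_0(t)$, with $G_0$ periodic of mean zero, then $\Lambda G_0\in C^2$.
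\end{lemma}
\pf The set $E'=E\cup\{e_0\}$ is Lebesgue null by (\ref{size}). Its gaps are the bounded components of its complement. For $n\in\mathbb Z$, let $\mathcal G_n$ be the family of gaps with length in $(2^{-n},2^{1-n}]$. We only consider those $n$ for which it is nonempty; they are bounded below. Looking at left endpoints, we see that $\#\mathcal G_n\leq N(E,2^{-n})+1$. Hence the numbers $\omega_n=(2^{-n\gamma}\#\mathcal G_n)^{1/2}$ have a finite sum $\omega$.

Assign to each gap in $\mathcal G_n$ the weight $\ell_n=2^{-n\gamma}/(\omega\,\omega_n)$. The weights of all gaps add up to $1$. For $e\in E'$, let $\theta_e$ be the total weight of the gaps to the left of $e$. A gap $(e,e')\in\mathcal G_n$ gives an interval $(\theta_e,\theta_{e'})$ of length $\ell_n$. These intervals are disjoint, their union is dense in $[0,1]$, and none contains a point $\theta_\alpha$.

Let $\psi\in C^\infty(\R)$ be positive on $(0,1)$, zero elsewhere, and of integral $1$. Let $\psi_n$ be the periodic function given on $[0,2\pi]$ by
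\[
\psi_n(t)=\sum_{(e,e')\in\mathcal G_n}\frac{e'-e}{\ell_n}\,\psi\Big(\frac{t-\theta_e}{\ell_n}\Big).
\]
Since $2^{-n}=(\omega\,\omega_n\ell_n)^{2+\beta}$, we have
\begin{equation}\label{bumps}
\|\psi_n^{(j)}\|_\infty\leq C\omega_n\ell_n^{1+\beta-j},\qquad j=0,1,2 .
\end{equation}
Thus $\sum_n\psi_n$ converges in $C^1$, and in $C^2$ if $\beta=1$. Put $F(t)=e_0+\int_0^t\sum_n\psi_n$. Property (i) follows from the density of the intervals. Property (ii) holds because the gaps to the left of $\alpha$ have total length $\alpha-e_0$.

If $0<\beta<1$, then (\ref{frac}) with $\ell=\ell_n$ and (\ref{bumps}) give $\|\Lambda\psi_n'\|_\infty\leq C\omega_n$. Hence $\sum_n\Lambda\psi_n'$ is continuous. Comparing Fourier coefficients shows that it is the second derivative of $\Lambda G_0$. \epf

Next we introduce an uncontrolled process $\xi$. For $r=1$, let $\xi_1\equiv0$. For $r=\infty$, let $\xi_1(s)=s$. For $2\leq r<\infty$, let
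\begin{equation}\label{clock}
\dd\xi_1=\xi_2\dd t,\quad\dots,\quad\dd\xi_{r-1}=\xi_r\dd t,\quad\dd\xi_r=\dd W^4,\qquad\xi(0)=(0,1,0,\dots,0).
\end{equation}
In this case $\xi_1$ is a noisy clock: $\xi_1(s)-s$ is centered Gaussian with variance $2c_2s^{2r-1}$, for a constant $c_2>0$. For a continuous periodic function $\varphi$, define
\[
\mathcal T\varphi(t)=\int_0^t\E\big[\varphi(t-s+\xi_1(s))\big]\dd s .
\]

\begin{lemma}\label{invert}
There are a real periodic $\varphi\in C^2$ and numbers $t_1\geq0$, $c_0\in\R$ such that $\widetilde M=c_0+\mathcal T\varphi$ is $C^2$ on $(0,\infty)$ and
\begin{equation}\label{shape}
\widetilde M<\min E\ \text{ on }[0,t_1],\qquad\widetilde M(t_1+\theta)=F(\theta)\ \text{ for }\theta\in[0,1].
\end{equation}
\end{lemma}
\pf If $r=1$, then $\mathcal T\varphi(t)=\int_0^t\varphi$. Take $\varphi=F'$, $t_1=0$ and $c_0=e_0$.

If $r=\infty$, then $\mathcal T\varphi(t)=t\varphi(t)$. The function $(F(t-1)-e_0)/t$ vanishes on $(0,1]$, so it is $C^2$ on $[0,2]$. Let $\varphi$ be a periodic $C^2$ extension of it, and take $t_1=1$ and $c_0=e_0$.

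Now let $2\leq r<\infty$, and put $\Upsilon(t)=\int_t^\infty\exp(-c_2s^{2r-1})\dd s$. For $n\neq0$, the operator $\mathcal T$ sends $e^{int}$ to
\begin{equation}\label{symbol}
e^{int}\int_0^t\exp(-c_2n^2s^{2r-1})\dd s=e^{int}|n|^{-\beta}\big[\Upsilon(0)-\Upsilon(|n|^\beta t)\big].
\end{equation}
Let $\mathcal A$ be the Banach space of real functions $G=\sum_{n\neq0}\widehat G_ne^{int}$ with $\|G\|_{\mathcal A}=\sum|\widehat G_n|<\infty$. For $G\in\mathcal A$, set
\[
\mathcal RG(t)=\sum_{n\neq0}\widehat G_ne^{int}\,\frac{\Upsilon(|n|^\beta t)}{\Upsilon(0)},\qquad t\geq0 .
\]
The $j$-th derivative of $e^{int}\Upsilon(|n|^\beta t)$ is bounded by $C_j|n|^j\exp(-c_2n^2t^{2r-1}/2)$. Thus $\mathcal RG$ is smooth on $(0,\infty)$, and
\begin{equation}\label{small}
\|\mathcal RG\|_{C^2([t_1/2,\infty))}\leq\epsilon(t_1)\|G\|_{\mathcal A},\qquad\text{where }\epsilon(t_1)\to0\text{ as }t_1\to\infty .
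\end{equation}

We cancel this remainder on $[t_1,t_1+1]$, with $t_1$ a large multiple of $2\pi$. Fix $\chi_1\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$, and $\chi_2\in C_c^\infty(2,3)$ of integral $1$. Let $\Pi G$ be the periodic extension of
\[
\theta\mapsto\chi_1(\theta)\mathcal RG(t_1+\theta)-\chi_2(\theta)\int\chi_1(z)\mathcal RG(t_1+z)\dd z,\qquad\theta\in[-\pi,\pi].
\]
Then $\Pi G$ is smooth, has mean zero, and equals $\mathcal RG$ on $[t_1,t_1+1]$. By (\ref{small}),
\[
\|\Pi G\|_{\mathcal A}\leq C\|\Pi G\|_{C^2}\leq C\epsilon(t_1)\|G\|_{\mathcal A}.
\]
For large $t_1$, the equation $G=G_0+\Pi G$ therefore has a solution with $\|G\|_{\mathcal A}\leq2\|G_0\|_{\mathcal A}$. Define
\[
\varphi=a_1+\frac{\Lambda G}{c_\beta\Upsilon(0)},\qquad c_0=c_1-a_1t_1 .
\]
By Lemma \ref{stair}(iii), $\varphi\in C^2$. Its Fourier series converges absolutely, so (\ref{symbol}) gives
\[
\widetilde M(t)=a_1(t-t_1)+c_1+G(t)-\mathcal RG(t)=F(t-t_1)+\Pi G(t)-\mathcal RG(t).
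\]
This is $C^2$ on $(0,\infty)$ and equals $F(t-t_1)$ on $[t_1,t_1+1]$. On $[t_1/2,t_1]$, the last expression is at most $e_0+C\epsilon(t_1)$. On $[0,t_1/2]$, the middle expression is at most $C-a_1t_1/2$, and $a_1>0$. Both bounds are below $\min E=e_0+1$ when $t_1$ is large. \epf

\subsection{The sharp dimension}\label{main}

We can now state the upper bound and the examples that match it. Recall from (\ref{exponents}) that $\gamma_1=1/3$, that $\gamma_r=(2r-1)/(4r)$ for $2\leq r<\infty$, and that $\gamma_\infty=1/2$.

\begin{theorem}\label{upper}
Let Assumptions \ref{a1} and \ref{a3} hold with $r\in\{1,2,\dots,\infty\}$. The set $\mathcal C$ in (\ref{crit}) has the following properties.

\noindent(i). For each $\delta>0$ there is $C_\delta$ such that
\begin{equation}\label{cover}
N\big(\mathcal C\cap[\Phi(x_0)+\delta,\infty),\varepsilon\big)\leq C_\delta\,\varepsilon^{-\gamma_r},\qquad0<\varepsilon\leq1 .
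\end{equation}
In particular, the Hausdorff dimension of $\mathcal C$ is at most $\gamma_r$.

\noindent(ii). For every level $\alpha>\Phi(x_0)$ outside $\mathcal C$, and every cost satisfying Assumptions \ref{a1} and \ref{a2}, each optimal control is normal and is not tangential.
\end{theorem}

\begin{theorem}\label{lower}
Let $r\in\{1,2,\dots,\infty\}$, and let $E\subset\R$ be a nonempty compact set satisfying (\ref{size}). There is a problem satisfying Assumptions \ref{a1}, \ref{a2} and \ref{a3} with index $r$ which has the following properties.

\noindent(i). $U$ is compact and convex, $b$ is real analytic, $\sigma$ is constant, $f$ and $\Phi$ are affine, $\Psi=0$, and $\Phi(x_0)<\min E$.

\noindent(ii). For each $\alpha\in E$ there is an optimal control $\bar u$. It has $\tau^{\bar u}<T$ and is unique on $[0,\tau^{\bar u}]$ up to null sets.

\noindent(iii). The function $h^{\bar u}$ is continuous, $h^{\bar u}(\tau^{\bar u})=0$, and $\bar u$ is not normal.
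\end{theorem}

\begin{corollary}\label{cor}
Among problems satisfying Assumptions \ref{a1}, \ref{a2} and \ref{a3} with index $r$, the maximal Hausdorff dimension of the set of levels with a tangential optimal control is $\gamma_r$. The same is true of the set of levels with an optimal control that is not normal. Moreover, $\varepsilon^{-\gamma_r}$ in (\ref{cover}) cannot be replaced by any fixed function that is $o(\varepsilon^{-\gamma_r})$.
\end{corollary}

\begin{remark}
In the examples, normality fails already at first order. One component $u_2$ of the optimal control equals $0$, an interior point of its range $[-1,1]$. There the derivatives of $b$ and $\sigma$ in $u_2$ vanish, while that of $f$ does not. Hence $b^\top p+\mathrm{tr}(\sigma^\top q)-f$ is not stationary in $u_2$ for any $(p,q)$. The variation of $h^u$ in this direction is zero, so adding a multiple of it, as in \cite{Y19}, does not restore stationarity.
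\end{remark}

Before turning to the proofs, we show that Assumption \ref{a2} cannot be dropped, even for $r=1$.

\begin{example}\label{soft}
Let $m=d=3$, $x_0=0$, $T=6$, $U=[-1,1]$, and
\[
b(x,u)=(x_2,u,1)^\top,\quad\sigma=\mathrm{Id},\quad\Phi(x)=x_1,\quad f(x,u)=x_3,\quad\Psi(x)=2x_2 .
\]
Then $h^u(t)=\E[X_2^u(t)]$ is $1$-Lipschitz and starts at $0$, and $J(u)=\frac12(\tau^u)^2+2h^u(\tau^u)$. Fix $\alpha\in(0,1)$. A control that misses the level costs at least $18-12=6$. If a control first reaches it at time $\tau$, then $z=h^u(\tau)\geq0$ and
\[
\alpha\leq\int_0^\tau\min\{t,z+\tau-t\}\dd t\leq\tfrac14(\tau+z)^2 .
\]
Since $\frac12\tau^2\geq2\alpha+2\sqrt\alpha(\tau-2\sqrt\alpha)$, it follows that $J(u)\geq2\alpha+2(1-\sqrt\alpha)z$. The control equal to $1$ up to time $\sqrt\alpha$ and to $-1$ afterwards costs $2\alpha$. Thus, for every $\alpha\in(0,1)$, optimal controls exist and all of them are tangential.
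\end{example}

\noindent\textbf{Proof of Theorem \ref{upper}.} Part (ii) is Lemma \ref{reduce}. For (i), we combine an adaptive partition, as in Birman and Solomyak \cite{BS67}, with the polynomial argument of Yomdin \cite{Yo83}.

Since $M(t)\leq\Phi(x_0)+Lt$, the values in (\ref{cover}) are taken at times in $I=(t_0,T+\frac12)$, where $t_0=\min\{\delta/(2L),T\}$. Fix an integer $n\geq1$. If $r<\infty$, apply Lemma \ref{split} with $a=t_0n^{-\beta}/4$. As $\beta\nu=1$, we get $M=M_1+M_2$ with
\[
|M_1''|(I)\leq Cn^{-\beta},\qquad\int_I|M_2^{(4)}|\dd t\leq Cn^{2-\beta}.
\]
If $r=\infty$, then $\beta=0$, and the same bounds hold with $M_1=M$ and $M_2=0$ by Lemma \ref{semi}.

The measure $\dd t+n^\beta|M_1''|+n^{\beta-2}|M_2^{(4)}|\dd t$ on $I$ has mass bounded independently of $n$. Remove at most $n-1$ points from $I$ so that each remaining open interval $I'$ has mass at most $C/n$. In particular, $|I'|\leq C/n$. On $I'$, both one-sided derivatives of $M_1$ lie within $Cn^{-1-\beta}$ of one constant. By Taylor's formula, $M_2'$ lies within
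\[
|I'|^2\int_{I'}|M_2^{(4)}|\dd t\leq Cn^{-1-\beta}
\]
of a polynomial of degree at most two. Hence there is such a polynomial $\pi$ with $|M'_\pm-\pi|\leq\eta_n:=Cn^{-1-\beta}$ on $I'$.

If $t\in I'$ and $M'_-(t)\leq0\leq M'_+(t)$, then $|\pi(t)|\leq\eta_n$. The set $\{t\in I':|\pi(t)|\leq\eta_n\}$ consists of at most two intervals. On each of them $|M'_\pm|\leq2\eta_n$, so its image under $M$ has length at most $Cn^{-2-\beta}$. Counting also the removed points, we cover the set in (\ref{cover}) by $3n$ intervals of length $Cn^{-1/\gamma}$. This proves (\ref{cover}). The dimension bound follows by taking a countable union over $\delta$. \epf

\noindent\textbf{Proof of Theorem \ref{lower}.} Take $\varphi,t_1,c_0$ and $\widetilde M$ from Lemma \ref{invert}. We identify $\R^2$ with $\mathbb C$.

We first construct the control domain. Choose $R>\|\varphi+\varphi''\|_\infty$, and let $K$ be the convex hull of the closed curve
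\[
z(\theta)=e^{-i\theta}\big(R+\varphi(\theta)-i\varphi'(\theta)\big).
\]
The derivative of $\mathrm{Re}(e^{i\theta}z(\theta'))$ in $\theta'$ is $(R+\varphi+\varphi'')(\theta')\sin(\theta-\theta')$. Therefore
\begin{equation}\label{support}
\max_{u_1\in K}\mathrm{Re}(e^{i\theta}u_1)=R+\varphi(\theta),
\end{equation}
and $z(\theta)$ is the only maximizer. Let $U=K\times[-1,1]$.

The state consists of $Z\in\mathbb C$, $Y\in\R$ and, if $r>1$, the process $\xi$ of Subsection \ref{pres}. The first two components start at zero and satisfy
\begin{equation}\label{system}
\dd Z=\big(iZ+e^{i\xi_1}u_1\big)\dd t+\dd W^1+i\,\dd W^2,\qquad\dd Y=-(R+u_2^2)\dd t+\dd W^3 .
\end{equation}
For finite $r$, the noise enters $Z$, $Y$ and, when present, $\xi_r$. By (\ref{clock}), the rank condition holds with index $r$, and $b_0$ is bounded. Set
\[
\Phi=c_0+\mathrm{Re}\,Z+Y,\qquad f=1+\eta u_2,\qquad\Psi=0,\qquad T=2(t_1+1),
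\]
where $\eta\in(0,1/4]$ is chosen below. The three assumptions hold. So does (i), because $\Phi(x_0)=\widetilde M(0)<\min E$.

Solving (\ref{system}) and using (\ref{support}), we obtain
\begin{equation}\label{meanbound}
\begin{aligned}
\mu^u(t)&=c_0+\E\int_0^t\Big[\mathrm{Re}\big(e^{i(t-s+\xi_1(s))}u_1(s)\big)-R-u_2(s)^2\Big]\dd s\\
&\leq\widetilde M(t)-\E\int_0^tu_2(s)^2\dd s .
\end{aligned}
\end{equation}
Equality holds exactly when $u_1(s)=z(t-s+\xi_1(s))$ for almost every $s\leq t$, almost surely. This process is adapted, so $M=\widetilde M$.

For $\alpha\in E$, put $t_\alpha=t_1+\theta_\alpha\in(0,T/2]$. By (\ref{shape}) and Lemma \ref{stair},
\[
M<\alpha\ \text{ on }[0,t_\alpha),\qquad M(t_\alpha)=\alpha,\qquad M'(t_\alpha)=0 .
\]
The function $M$ is $C^2$ on $[t_{\min E},T]$. Hence there is $C_1\geq1$, independent of $\alpha$ and $\eta$, such that $M(t)-\alpha\leq C_1(t-t_\alpha)^2$ on $[t_\alpha,T]$. Choose $\eta$ with $\eta\sqrt{C_1T}\leq1/2$.

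The control $\bar u(s)=\big(z(t_\alpha-s+\xi_1(s)),0\big)$ first reaches $\alpha$ at time $t_\alpha$, and $J(\bar u)=t_\alpha$. A control that does not reach $\alpha$ in $[0,T]$ costs at least $3T/4>t_\alpha$. If $u$ reaches it at $t=\tau^u$, then $t\geq t_\alpha$, and (\ref{meanbound}) gives $\E\int_0^tu_2^2\dd s\leq C_1(t-t_\alpha)^2$. By the Cauchy--Schwarz inequality,
\[
J(u)\geq t-\eta\sqrt{C_1T}\,(t-t_\alpha)\geq t_\alpha+\tfrac12(t-t_\alpha).
\]
Thus $\bar u$ is optimal, and every optimal control reaches $\alpha$ at $t_\alpha$. The equality case of (\ref{meanbound}) then shows that it agrees with $\bar u$ on $[0,t_\alpha]$. This proves (ii).

The paths of $\bar u$ are continuous, so $h^{\bar u}$ is continuous. Since $\mu^{\bar u}\leq M$ with equality at $t_\alpha$, we have $h^{\bar u}(t_\alpha)=M'(t_\alpha)=0$. Finally, let $\lambda\in\R$, and replace $\bar u_2=0$ by the constant $-\varepsilon$. This changes $c^u(t_\alpha)-\lambda\mu^u(t_\alpha)$ by $t_\alpha(\lambda\varepsilon^2-\eta\varepsilon)$, which is negative for small $\varepsilon>0$. Hence $\bar u$ is not normal. \epf

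\noindent\textbf{Proof of Corollary \ref{cor}.} By Theorem \ref{upper}, both sets of levels lie in $\mathcal C$. By Theorem \ref{lower}, both can contain any compact set satisfying (\ref{size}). It remains to choose such sets.

Let $E$ be the symmetric Cantor set whose $j$-th stage has $2^j$ intervals of length $l_j=(2^{-j}(j+1)^{-4})^{1/\gamma}$. We have $l_{j+1}\leq l_j/4$, and the Hausdorff dimension of $E$ is $\lim_j j\log2/\log(1/l_j)=\gamma$. For $l_j\leq\varepsilon<l_{j-1}$, we have $\varepsilon^\gamma N(E,\varepsilon)\leq2j^{-4}$. The $n$-th term of (\ref{size}) is therefore $O(n^{-2})$.

For the last assertion, let $g$ be positive with $g(\varepsilon)=o(\varepsilon^{-\gamma})$. Choose $\varepsilon_j=2^{-n_j}\downarrow0$ with $g(\varepsilon_j)\leq8^{-j}\varepsilon_j^{-\gamma}$, and let
\[
E=\bigcup_{j\geq1}E_j,\qquad E_j=\{2l\varepsilon_j:l\in\mathbb Z,\ 0\leq l\leq4^{-j}\varepsilon_j^{-\gamma}\}.
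\]
This set is compact, and $N(E,\varepsilon_j)\geq2^jg(\varepsilon_j)$. The part of $E_j$ outside $[0,2^{-n}]$ needs at most $4^{-j}\min\{\varepsilon_j^{-\gamma},2^{n+1}\varepsilon_j^{1-\gamma}\}$ intervals of length $2^{-n}$. Since $\gamma\leq1/2$,
\[
2^{-n\gamma}N(E,2^{-n})\leq2^{-n\gamma}+2\sum_j4^{-j}2^{-\gamma|n-n_j|},
\]
which implies (\ref{size}). \epf

\section{Conclusion}

Under Assumptions \ref{a1} and \ref{a2}, a nonzero arrival speed and a normal multiplier are automatic outside a set of target levels of dimension at most $1/2$. Under Assumption \ref{a3} with finite $r$, this dimension is at most $\max\{1/3,(2r-1)/(4r)\}$. None of these numbers can be lowered. The speed is understood through difference quotients: Theorem \ref{upper} asserts neither that $h^{\bar u}$ is continuous nor that an optimal control exists.

We leave two questions open. For a controlled, uniformly elliptic diffusion coefficient, our results only place the sharp exponent between $1/3$ and $1/2$. Also, our examples use convex control domains of limited boundary smoothness, and we do not know the sharp exponents for smooth coefficients when $U$ is a ball or a cube.

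\appendix
\section{The Gaussian kernel}\label{app}

We prove Lemma \ref{kernel}. The density $p_s(x,\cdot)$ is Gaussian, with mean $e^{sA}x$ and covariance
\[
Q_s=\int_0^se^{tA}BB^\top e^{tA^\top}\dd t,
\]
which is invertible by the rank condition. The short-time behavior of $Q_s$ is classical; see Seidman \cite{S88}. The exponent $2/(2r-1)$ also occurs in the spatial Schauder estimates of Lunardi \cite{L97}. We derive the bounds in the form that we need.

For $v\in\R^m$, put $\phi_v(t)=B^\top e^{tA^\top}v$ and $n_s(v)=\sum_{l<r}s^l|B^\top(A^\top)^lv|$. The rank condition gives $s^{r-1}|v|\leq Cn_s(v)$ for $s\leq1$. Expand $\phi_v$ to order $r-1$ at zero, and use the equivalence of norms on polynomials of degree less than $r$. For small $s$, we obtain
\[
|Q_s^{1/2}v|=\|\phi_v\|_{L^2(0,s)}\geq s^{1/2}\big(C^{-1}n_s(v)-Cs^r|v|\big)\geq(2C)^{-1}s^{1/2}n_s(v).
\]
Also $|\phi_v^{(l)}(s)|\leq C_ls^{-l}n_s(v)$. For $l<r$ this follows from Taylor's formula, and for $l\geq r$ from $|\phi_v^{(l)}(s)|\leq C_l|v|$. Consequently,
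\begin{equation}\label{gram}
\|Q_s^{-1/2}\|\leq Cs^{1/2-r},\quad\|Q_s^{-1/2}A^le^{sA}B\|\leq C_ls^{-l-1/2},\quad\|Q_s^{-1/2}Q_s^{(l)}Q_s^{-1/2}\|\leq C_ls^{-l}.
\end{equation}
The third bound follows from the second, because $Q_s'=e^{sA}BB^\top e^{sA^\top}$. By continuity, (\ref{gram}) extends to $0<s\leq2T^*$.

Fix $s,x,y$. For $\theta$ near zero, put $s'=s+\theta s^\nu$ and
\[
\widetilde Q(\theta)=Q_s^{-1/2}Q_{s'}Q_s^{-1/2},\quad\widetilde B(\theta)=s^{1/2}Q_s^{-1/2}e^{s'A}B,\quad\widetilde z(\theta)=Q_s^{-1/2}(y-e^{s'A}x).
\]
Then $\widetilde Q(0)=\mathrm{Id}$. Since $\nu\geq1$, (\ref{gram}) shows that $\widetilde Q$, $\widetilde B$ and their derivatives of each fixed order are bounded at $\theta=0$, uniformly in $s$. Since $\nu\geq r-\frac12$, the derivatives of positive order of $\widetilde z$ at $\theta=0$ are $O(|x|)$. Furthermore,
\[
p_{s'}(x,y)=\frac{\exp(-\frac12\widetilde z^\top\widetilde Q^{-1}\widetilde z)}{\det(2\pi Q_s)^{1/2}(\det\widetilde Q)^{1/2}},\qquad s^{1/2}k_{s'}(x,y)=\widetilde B^\top\widetilde Q^{-1}\widetilde z\;p_{s'}(x,y).
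\]
Differentiating $j$ times at $\theta=0$, and writing $z=\widetilde z(0)$, we find
\[
s^{j\nu}\Big(|\partial_s^jp_s(x,y)|+s^{1/2}|\partial_s^jk_s(x,y)|\Big)\leq C\jb{x}^j\jb{z}^{2j+1}p_s(x,y).
\]
Under $p_s(x,y)\dd y$, the variable $z$ is standard Gaussian, and $\jb{y}\leq C\jb{x}\jb{z}$. Multiplying by $\jb{y}^n$ and integrating proves the lemma. \epf

\end{document}
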